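# Is the Normalized Gaussian Spectrum Monotone in the Bandwidth? A Sharp Comparison Law with Critical Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral defenses against Byzantine colluders, such as FedCut, scan the bandwidth $\sigma$ of a Gaussian kernel and read the number of client groups from the eigenvalues $\lambda_k(\sigma)$ of the normalized adjacency matrix. This paper asks whether an eigenvalue close to 1 must stay close to 1 when the bandwidth shrinks. We determine the worst case over all finite point sets in $\mathbb R^d$. If $1-\lambda_k(\rho\sigma)\le\varepsilon$, with $k\ge2$, $\rho\ge1$ and $\varepsilon$ small, then the largest possible value of $1-\lambda_k(\sigma)$ is
$$
\frac{\log^2\!\big(1+\sqrt{\varepsilon\log(1/\varepsilon)\,\rho^{d-1}}\big)}{\rho^2\log(1/\varepsilon)},
$$
up to factors depending only on $d$. Hence the spectrum is monotone up to a constant factor if and only if $d\le3$. For $d\ge4$ it obeys a Hölder law with the sharp exponent $2/(d-1)$. Exact monotonicity already fails on the line. In high dimension and with enough clients, an arbitrarily small fraction of colluders can add any prescribed continuous curves to the spectrum, to any accuracy.

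## 1 Introduction

In federated learning [2], a server trains a model from updates supplied by many clients, some of whom may collude against it. The FedCut defense of Gu, Fan, Tang and Yang [1] looks for such groups in the Gaussian similarity graph of the updates. Its parameter-selection routine [1, Algo. 3] computes the spectrum of the normalized adjacency matrix along a grid of bandwidths. It takes the position of the largest eigengap as the number of clusters, and it may use one bandwidth to find mimicking colluders and another to separate the remaining groups.

It is natural to picture this scan as a hierarchy in which clusters split as the bandwidth shrinks. That picture raises a question which [1] leaves aside: *if $k$ eigenvalues are close to 1 at one bandwidth, must $k$ eigenvalues be close to 1 at every smaller bandwidth?*

Two difficulties stand in the way. First, shrinking the bandwidth lowers both the weight of a cut and the volumes that normalize it, and the two may fall at different rates. Second, colluders choose their own updates, so we cannot assume a smooth density, a manifold or a doubling condition.

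We answer the question for arbitrary point sets (see Tab. 1). The paper makes three contributions.

- First, we show that monotonicity fails in every dimension, and we find the exact power of the bandwidth that restores it (Sect. 4.2).
- Second, we show that in high dimension a small minority of colluders can prescribe eigenvalues as functions of the bandwidth, and with them the cluster count at every point of the grid (Sect. 4.3).
- Finally, as our main result, we prove matching upper and lower bounds for the comparison of two bandwidths in each fixed dimension. They are uniform in the number of points, the eigenvalue index and the bandwidth ratio, and they identify three as the critical dimension (Sect. 5).

**Table 1.** Overview of the results, where $\nu_k=1-\lambda_k$ and $\Lambda=\log(1/\varepsilon)$.

| Dimension | Worst ratio $\nu_k(\sigma)/\nu_k(\rho\sigma)$ | Worst $\nu_k(\sigma)$ if $\nu_k(\tau)\le\varepsilon$ for some $\tau\ge\sigma$ |
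|---|---|---|
| $d=1,2,3$ | $O(1)$ | $\asymp\varepsilon$ |
| fixed $d\ge4$ | $\asymp\rho^{d-3}$ | $\asymp\varepsilon^{2/(d-1)}\Lambda^{-(d-3)/(d-1)}$ |
| unrestricted | $\infty$ for every $\rho>1$ | $1$ |

## 2 Related Work

**Eigengap heuristics** are surveyed in [4], and a multiscale version appears in [5]. Hofmeyr [6] bounds Laplacian eigenvalues through the geometry of the clusters. We know of no earlier sharp comparison between the normalized spectra of an arbitrary point set at two bandwidths.

**Bandwidth dependence under sampling models** is well studied. For samples from a manifold, $1-\lambda_k(\sigma)$ is asymptotically proportional to $\sigma^2$ in suitable regimes; see Cheng and Wu [7], and Bae and Polonik [8] for recent expansions. Ding and Wu [9] treat noisy high-dimensional samples. These models do not cover adversarial points.

**Stability of metric-measure Laplacians** is the closest deterministic theory. Burago, Ivanov and Kurylev [10] control ball-kernel spectra under small perturbations of the metric and the measure, assuming doubling-type regularity. Divol [11] compares empirical and population spectra at a fixed bandwidth under weak regularity conditions. A membrane with an attached string is singled out in [10, Sect. 3.3] as falling outside that paper's hypotheses. Our extremal examples are of this kind.

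**Scale-space monotonicity** is a classical analogue. On the line, the number of modes of a Gaussian density estimate never increases with the bandwidth [12]. In the plane, smoothing a dumbbell can create a mode [13]. For the normalized spectrum, we find that exact monotonicity fails on the line, while approximate monotonicity survives through dimension three.

**Techniques** that we borrow include the Fourier comparison of Gaussian kernels [14], discretization by partitions of unity [15], and path arguments [18]. We also use Davies–Gaffney estimates [16], which Chung, Grigor'yan and Yau [17] applied to eigenvalue bounds. The observation that orthogonal noise rescales the rows and columns of a Gaussian kernel matrix comes from [19], [20].

## 3 Preliminary

### 3.1 Client Updates and Their Spectrum

The server receives $K$ updates $g_1,\dots,g_K\in\mathbb R^d$. Put
$$
G_\sigma(x,y)=e^{-|x-y|^2/2\sigma^2},\qquad A_{ij}=G_\sigma(g_i,g_j),\qquad L_\sigma=D^{-1/2}AD^{-1/2},
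$$
where $D$ is the diagonal matrix of row sums of $A$. As in [1], $A_{ii}=1$. The eigenvalues of $L_\sigma$ are $1=\lambda_1(\sigma)>\lambda_2(\sigma)\ge\dots\ge\lambda_K(\sigma)\ge0$, and we write $\nu_k=1-\lambda_k$. The *cluster count* $\hat c(\sigma)$ is the first index $k$ that maximizes the eigengap $\lambda_k-\lambda_{k+1}$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, and $\asymp$ means equality up to such constants.

### 3.2 Byzantine Colluders

In Sect. 4.1 and 4.3 there are $m$ benign clients and $q$ colluders. Following [1], the colluders see the benign updates and may submit any vectors. The next assumption, also from [1], is needed only in Sect. 4.3.

**Assumption 1.** Every benign update lies within distance $\kappa$ of the benign mean.

### 3.3 Weighted Configurations

A *configuration* is a finitely supported positive measure $\mu$ on $\mathbb R^d$. For a function $f$ on its support, write $\nabla f=f(x)-f(y)$ and $p_\sigma(x)=\int G_\sigma(x,y)\,d\mu(y)$. With double integrals taken against $\mu\otimes\mu$, define
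$$
\mathcal E_\sigma(f)=\tfrac12\iint G_\sigma(\nabla f)^2,\qquad
\mathcal A_\sigma(f)=\iint G_\sigma f(x)f(y),\qquad
\mathcal V_\sigma(f)=\int f^2p_\sigma\,d\mu .
$$
Then $\mathcal V_\sigma=\mathcal E_\sigma+\mathcal A_\sigma$. The Markov operator $P_\sigma f(x)=p_\sigma(x)^{-1}\int G_\sigma(x,y)f(y)\,d\mu(y)$ is self-adjoint for $\mathcal V_\sigma$, and its eigenvalues $1-\nu_k(\sigma)$ satisfy
$$
\nu_k(\sigma)=\min_{\dim U=k}\ \max_{0\ne f\in U}\ \frac{\mathcal E_\sigma(f)}{\mathcal V_\sigma(f)}. \tag{1}
$$

For $\mu=\sum_i\delta_{g_i}$ these are the nonzero eigenvalues of $L_\sigma$. They depend continuously on the masses and are unchanged when $\mu$ is multiplied by a constant. By rational approximation and repetition of points, every weighted example below therefore gives an example made of client updates.

## 4 Failure Cases of Bandwidth Monotonicity

We start with a toy example and then give two general constructions. All proofs are in the Appendix.

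### 4.1 A Toy Example

Let $e_0,\dots,e_m$ be orthonormal. The benign updates are $e_1,\dots,e_m$. All $q$ colluders submit $e_0/\sqrt2$, a common offset in the style of the attack of [3]. Put
$$
a=e^{-1/\sigma^2},\qquad b=e^{-3/(4\sigma^2)},\qquad p=1+(m-1)a+qb .
$$
Functions constant on both groups give the eigenvalues $1$ and $q/(q+mb)-qb/p$. Functions supported on one group and summing to zero give $(1-a)/p$ with multiplicity $m-1$, and $0$ with multiplicity $q-1$.

**Table 2.** The toy example with $m=10^6$ and $q=10^5$. The bandwidth decreases from left to right.

| $1/(2\sigma^2)$ | 1 | 3 | 6 | 10 |
|---|---|---|---|---|
| $\lambda_2$ | 0.17 | 0.59 | 0.37 | 0.97 |
| $\lambda_3=\dots=\lambda_{m+1}$ | 0.00 | 0.00 | 0.05 | 0.97 |
| $\hat c$ | 1 | 2 | 1 | $m+1$ |

The eigengap rule sees the two groups at one bandwidth and merges them at a smaller one.

### 4.2 Failure in Every Dimension

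Standard comparisons of quadratic forms give the following baseline.

**Proposition 1.** *If $k$ is at most the number of distinct updates, then $\sigma^d\,\nu_k(\sigma)/\lambda_k(\sigma)$ is nondecreasing in $\sigma$. Moreover, $\nu_k(\sigma)\le K\nu_k(\tau)$ whenever $\sigma\le\tau$.*

**Theorem 1.** *For every $d\ge1$ and every $\beta<d$, there are updates in $\mathbb R^d$ for which $\sigma^\beta\nu_2(\sigma)/\lambda_2(\sigma)$ is not nondecreasing.*

**Remark 1.** The case $\beta=0$ shows that $\lambda_2$ can increase with the bandwidth. Six distinct points on a line, with multiplicities, suffice. Theorem 1 concerns two nearby bandwidths. Sect. 5 shows that three powers of the ratio can be saved when the bandwidths are far apart.

### 4.3 Colluders Can Prescribe the Spectrum

**Theorem 2.** *Fix a compact interval $\mathcal I\subset(0,\infty)$, continuous functions $\phi_1,\dots,\phi_r:\mathcal I\to[0,1]$, and numbers $\kappa,\varepsilon>0$ and $\alpha\in(0,\frac12]$. Let $m$ be sufficiently large and $d\ge2m$. For any $m$ benign updates satisfying Assumption 1, some $q\le\alpha m$ colluders can choose updates with the following property. Simultaneously for all $\sigma\in\mathcal I$, the sorted spectrum of $L_\sigma$ is entrywise within $\varepsilon$ of the sorted list formed by*

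- *the $m$ eigenvalues of the benign updates alone,*
- *the numbers $\phi_1(\sigma),\dots,\phi_r(\sigma)$, and*
- *$q-r$ zeros.*

**Corollary 1.** *Fix bandwidths $4\kappa\le\sigma_1<\dots<\sigma_n$ and any positive integers $c_1,\dots,c_n$. In the setting of Theorem 2, the colluders can arrange that $\hat c(\sigma_i)=c_i$ for every $i$, each time with an eigengap of at least $0.8$.*

**Remark 2.** Without a bound on the dimension or the number of clients, the cluster counts along a grid thus obey no constraint, even when every eigengap is pronounced.

## 5 Spectral Comparison across Bandwidths

### 5.1 The Comparison Law

**Definition 1.** Let $\Psi_{d,k}(\rho,\varepsilon)$ be the supremum of $\nu_k(\sigma)$ over all $\sigma>0$ and all finite collections of updates in $\mathbb R^d$ that satisfy $\nu_k(\rho\sigma)\le\varepsilon$.

**Theorem 3.** *For every $d\ge1$ there is $\varepsilon_d>0$ such that, for all $k\ge2$, $\rho\ge1$ and $0<\varepsilon\le\varepsilon_d$,*
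$$
\Psi_{d,k}(\rho,\varepsilon)\ \asymp\ \frac{\log^2\big(1+\sqrt X\big)}{\Lambda\rho^2},
\qquad \Lambda=\log\frac1\varepsilon,\quad X=\varepsilon\Lambda\rho^{d-1}. \tag{2}
$$
*The implied constants depend only on $d$.*

**Remark 3.** For $X\le1$ the right side is of order $\varepsilon\rho^{d-3}$, which improves Proposition 1 by the factor $\rho^3$. A dumbbell suggests this exponent. The volume of a $d$-dimensional body in the similarity graph scales as $\sigma^d$, while the conductance of a one-dimensional thread scales as $\sigma^3$. The upper bound says that, up to constants, no arrangement of masses does worse.

**Remark 4.** The upper bound has two main ingredients. The first is a partition of unity that changes only where the data are sparse, which yields the factor $\rho^{-3}$ with no regularity assumption. The second is a localized heat-flow estimate, which yields the logarithms. Both act on a whole eigenspace, so nothing is lost in $k$.

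### 5.2 The Critical Dimension

**Corollary 2.** *Let $k\ge2$.*

- *(a) If $d\le3$, then $\nu_k(\sigma)\le C\nu_k(\tau)$ for all updates and all $\sigma\le\tau$.*
- *(b) If $d\ge4$, the supremum of $\nu_k(\sigma)/\nu_k(\rho\sigma)$ over all updates is of order $\rho^{d-3}$. For $\varepsilon\le\varepsilon_d$,*
$$
\sup_{\rho\ge1}\Psi_{d,k}(\rho,\varepsilon)\asymp\varepsilon^{2/(d-1)}\Lambda^{-(d-3)/(d-1)} .
$$
- *(c) For every $d$ there is $\varepsilon_d'>0$ with the following property. If $\sigma\le\tau$, and the largest eigengap is at least $1-\varepsilon_d'$ at $\tau$ and at least $\frac12$ at $\sigma$, then $\hat c(\sigma)\ge\hat c(\tau)$.*

**Remark 5.** By (c), sufficiently pronounced cluster counts are monotone in each fixed dimension, however many clients there are. Theorem 2 with small $\kappa$ shows that $\varepsilon'_d$ must tend to zero as $d\to\infty$. It also gives the last row of Tab. 1.

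## 6 Discussion and Conclusion

We have determined how much one normalized Gaussian spectrum constrains another at a smaller bandwidth. The loss is a constant factor up to dimension three and a sharp Hölder modulus in each higher dimension. No such constraint holds uniformly over all dimensions.

The results have three limits. First, we have not determined how the constants in Theorem 3 grow with $d$. Second, our constructions use many clients, which Proposition 1 shows is necessary for a large loss. They concern eigenvalues and cluster counts, and they do not contradict the model accuracies reported in [1] for 100 clients. Finally, we keep the unit diagonal of $A$. Zero-diagonal and doubly stochastic normalizations are not treated here.

## Appendix A: Proof

Auxiliary symbols are local to the subsection that introduces them.

### A.1 Proof of Proposition 1

**Lemma A.1.** *If $\sigma\le\tau$ and $f\ne0$, then $\mathcal E_\sigma(f)\le\mathcal E_\tau(f)$ and $0<\mathcal A_\tau(f)\le(\tau/\sigma)^d\mathcal A_\sigma(f)$.*

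*Proof.* The first claim follows from $G_\sigma\le G_\tau$. The second follows from
$$
\sigma^{-d}\mathcal A_\sigma(f)=(2\pi)^{-d/2}\int_{\mathbb R^d} e^{-\sigma^2|\zeta|^2/2}\Big|\int e^{i\zeta\cdot x}f\,d\mu\Big|^2d\zeta .\qquad\square
$$

*Proof of Proposition 1.* By (1), $\nu_k/\lambda_k$ is the $k$th min-max value of $\mathcal E_\sigma/\mathcal A_\sigma$. By the lemma, $\sigma^d\mathcal E_\sigma(f)/\mathcal A_\sigma(f)$ is nondecreasing for each $f$. This gives the first claim. For client updates we have $1\le p_\sigma\le p_\tau\le K$ on the support, so $\mathcal V_\tau\le K\mathcal V_\sigma$. Now (1) gives the second claim. $\square$

### A.2 Proof of Theorem 1

For a finite set $B\subset\{x_1\ge0\}$ containing $0$, put $a(\sigma)=\sum_{x,y\in B}G_\sigma(x,y)$. Then
$$
\frac{a'(1)}{a(1)}=\frac{\sum_{x,y\in B}|x-y|^2G_1(x,y)}{\sum_{x,y\in B}G_1(x,y)} .
$$
For $B=n^{-1}\{0,\dots,n^2\}^d$, this ratio of Riemann sums tends to the Gaussian second moment $d$. We may therefore fix $B$ and $r>0$ such that
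$$
a'(1)/a(1)>\beta+4r^2 . \tag{3}
$$
When $d=1$ and $\beta=0$, the choice $B=\{0,1\}$, $r=\frac14$ works, and it gives the six points of Remark 1.

Let $R$ be large. Place mass $1$ at each of the two light points $\pm re_1$. Place mass $M=e^{(R+r)^2/2}$ at each point of the two heavy sets $\pm((R+r)e_1+B)$. Put $\tau=1+r/(2R)$ and $\eta=e^{-rR/2}$. The following estimates are uniform for $\sigma\in[1,\tau]$, with constants depending on $B$, $r$ and $\beta$. The weight of an edge $\{x,y\}$ means $\mu(x)\mu(y)G_\sigma(x,y)$.

- The central edge between the light points has weight $w_\sigma=e^{-2r^2/\sigma^2}$.
- The edge from a light point to its nearest heavy point has weight at least $Me^{-R^2/2}\ge\eta^{-2}$. Edges within a heavy set also have weight at least $\eta^{-2}$.
- A light point is at distance at least $R+2r$ from the opposite heavy set, and $(R+2r)/\tau\ge R+\frac32r-r^2/R$. These edges have weight $O(\eta)$.
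- Edges between the two heavy sets have weight at most $M^2e^{-2(R+r)^2/\tau^2}=O(\eta)$.

The total volume is $V=\mathcal V_\sigma(1)=2M^2a(\sigma)(1+O(\eta))$. By symmetry, $\operatorname{sign}(x_1)$ is orthogonal to the constants. Hence $\nu_2\le4(w_\sigma+O(\eta))/V$.

Conversely, let $f$ be orthogonal to the constants, with $\mathcal E_\sigma(f)=1$. Across an edge of weight $w$ it changes by at most $w^{-1/2}$, so its oscillation is at most $w_\sigma^{-1/2}+4\eta$. Since $f$ has mean zero, $\mathcal V_\sigma(f)\le V(w_\sigma^{-1/2}+4\eta)^2/4$. The two bounds give
$$
\nu_2(\sigma)=\frac{2e^{-2r^2/\sigma^2}}{M^2a(\sigma)}\,(1+O(\eta)),\qquad \lambda_2(\sigma)=1-O(\eta).
$$
From $\sigma=1$ to $\sigma=\tau$, the quantity $\log(\sigma^\beta\nu_2/\lambda_2)$ therefore changes by
$$
\Big(\beta+4r^2-\frac{a'(1)}{a(1)}\Big)\frac r{2R}+O(R^{-2}).
$$
By (3), this is negative for large $R$. $\square$

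### A.3 Proof of Theorem 2 and Corollary 1

Put $t=e^{-1/(2\sigma^2)}$, so that $G_\sigma(x,y)=t^{|x-y|^2}$. For $\sigma\in\mathcal I$, the variable $t$ stays in a compact subinterval of $(0,1)$.

**Step 1: polynomial approximation.** Perturb each $\phi_a$ by at most $\varepsilon/4$ so that it takes values in $(0,1)$. View $o_a=\phi_a/(1-\phi_a)$ as a function of $u=t/(1+t)$, and extend it to a positive continuous function on $[0,1]$. Its Bernstein polynomials in $u$ equal
$$
(1+t)^{-n}\sum_{j=0}^n\binom nj o_a(j/n)\,t^j ,
$$
and they converge uniformly to $o_a$. Approximate the coefficients by rationals and clear denominators. This gives polynomials $\Pi_a(t)=\sum_{j=0}^nb_{aj}t^j$, for $0\le a\le r$, with positive integer coefficients, where $\Pi_0$ is a multiple of $(1+t)^n$. For the original $\phi_a$ they satisfy
$$
\Big|\frac{\Pi_a}{\Pi_0+\Pi_a}-\phi_a\Big|\le\frac\varepsilon2\quad\text{on }\mathcal I,\qquad 1\le a\le r. \tag{4}
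$$

**Step 2: the colluders' updates.** Translate the benign mean to $0$. Let $J=\lfloor\alpha m/\sum_{a,j}b_{aj}\rfloor$, and take $Jb_{aj}$ colluders of each type $(a,j)$. Choose orthonormal vectors $e_0,\dots,e_r$ and $v_i$, one $v_i$ for each colluder $i$, all orthogonal to the benign updates. There is room for them when $d\ge2m$ and $m\ge2(r+1)$.

For a large $R$, set $y_0=Re_0$ and $s_0=2R^2$. For $a\ge1$, set $y_a=2Re_0+Re_a$ and $s_a=4R^2$. A colluder $i$ of type $(a,j)$ submits
$$
g_i=y_a+\sqrt{s_a+j}\;v_i .
$$
Assign to this colluder the site $x_i=y_a$ and the mass $w_i=t^{s_a+j}$. Assign to a benign client the site $x_i=g_i$ and the mass $w_i=1$. By orthogonality,
$$
A_{ii'}=w_iw_{i'}G_\sigma(x_i,x_{i'})\qquad(i\ne i').
$$

Let $A'$ be given by this formula on the diagonal as well, with degree matrix $D'$ and normalized matrix $L'$. Then $\Delta=A-A'$ is diagonal with entries in $[0,1]$. With $\Omega=(D'D^{-1})^{1/2}$ we have $L_\sigma=\Omega L'\Omega+D^{-1}\Delta$, and so
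$$
\|L_\sigma-L'\|\le\frac3{\min_iD'_{ii}}\le\frac{3}{m\,t^{9R^2+n+4\kappa^2}} . \tag{5}
$$
The last inequality counts only the affinities with benign clients.

**Step 3: the spectrum of $L'$.** Put $\eta=t^{R^2}$. Apart from zeros, $L'$ has the spectrum of the configuration $\sum_iw_i\delta_{x_i}$. It has mass $\mu_0=J\eta^2\Pi_0$ at $y_0$ and mass $\mu_a=J\eta^4\Pi_a$ at $y_a$ for $a\ge1$.

In this step, the implied constants are independent of $R$, $m$, $d$, $\sigma\in\mathcal I$ and the benign updates. Note that $J\asymp m$. Any two of $y_0,\dots,y_r$ have affinity $\eta^2$. A benign update has affinity $\asymp\eta$ with $y_0$ and $\asymp\eta^5$ with each other $y_a$. If $p^{\rm ben}\asymp m$ denotes the degree among the benign clients alone, then
$$
p(g_i)=p^{\rm ben}(g_i)(1+O(\eta^3)),\qquad p(y_0)\asymp m\eta,\qquad p(y_a)=J\eta^4(\Pi_0+\Pi_a)(1+O(\eta))
$$
for benign $i$ and for $a\ge1$.

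Index the symmetrized Markov matrix by the benign clients and the sites $y_a$. Its entries are $G_\sigma(x,y)\sqrt{\mu_x\mu_y/(p(x)p(y))}$. The ratio $\mu_x/p(x)$ is always at most $1$, and it is $O(1/m)$ for a benign client. Thus the benign–site block has Frobenius norm $O(\eta)$, and entries between different sites are at most $\eta^2$. The degree estimates determine the remaining entries. The matrix is within $O(\eta)$, in operator norm, of
$$
L_\sigma^{\rm ben}\ \oplus\ \operatorname{diag}\Big(0,\frac{\Pi_1}{\Pi_0+\Pi_1},\dots,\frac{\Pi_r}{\Pi_0+\Pi_r}\Big).
$$
Choose $R$ to make this error at most $\varepsilon/4$ on $\mathcal I$. Then take $m$ large enough that (5) is at most $\varepsilon/4$. Weyl's inequality and (4) prove Theorem 2. $\square$

*Proof of Corollary 1.* For $\sigma\ge4\kappa$, every entry of the benign transition matrix is at least $e^{-1/8}/m$. Its second eigenvalue is therefore at most $1-e^{-1/8}<0.12$. Choose continuous $\phi_a$ with $\phi_a(\sigma_i)=1$ for $a<c_i$ and $\phi_a(\sigma_i)=0$ otherwise. Apply Theorem 2 with $\varepsilon=0.04$. $\square$

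### A.4 Proof of Theorem 3: Upper Bound

The first lemma is the source of the exponent three.

**Lemma A.2.** *Let $\eta$ be a finite measure on $\mathbb R$ of total mass $|\eta|$, and let $s>0$. There is $\varphi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, such that*
$$
\iint e^{-(a-b)^2/2s^2}(\varphi(a)-\varphi(b))^2\,d\eta(a)\,d\eta(b)\le32\pi s^3|\eta|^2 .
$$

*Proof.* The function $\bar\eta(u)=\int e^{-(a-u)^2/4s^2}d\eta(a)$ has integral $2\sqrt\pi s|\eta|$. By Markov's inequality, the set $U=\{u\in[1,2]:\bar\eta(u)\le4\sqrt\pi s|\eta|\}$ has length $|U|\ge\frac12$. Put $\varphi(a)=|U\cap[a,\infty)|/|U|$.

By Cauchy–Schwarz, $(\varphi(a)-\varphi(b))^2\le|a-b|\,\big|\int_a^b\varphi'(u)^2du\big|$. For $u$ between $a$ and $b$,
$$
|a-b|\,e^{-(a-b)^2/2s^2}\le s\,e^{-(a-b)^2/4s^2}\le s\,e^{-(a-u)^2/4s^2}e^{-(b-u)^2/4s^2}.
$$
The double integral is thus at most $s\int\varphi'^2\bar\eta^2\,du\le16\pi s^3|\eta|^2/|U|$. $\square$

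Fix a configuration $\mu$. For $z\in\mathbb Z^d$, put $Q_z=z+[-\frac12,\frac12)^d$ and $M_z=\mu(Q_z)$. Define local averages of a function $f$ by
$$
\omega_z(x)=e^{-2|x-z|^2},\qquad N_z=\int\omega_z\,d\mu,\qquad F_z=\frac1{N_z}\int\omega_zf\,d\mu .
$$

**Lemma A.3.** *For every $f$,*
$$
\sum_{z,z'}e^{-2|z-z'|^2}N_zN_{z'}(F_z-F_{z'})^2+\sum_zN_z\int\omega_z(f-F_z)^2d\mu\ \le\ C\mathcal E_1(f).
$$

*Proof.* Let $I_{zz'}=\iint\omega_z(x)\omega_{z'}(y)(\nabla f)^2$. Jensen's inequality gives $N_zN_{z'}(F_z-F_{z'})^2\le I_{zz'}$, and the $z$th term of the second sum equals $I_{zz}/2$. Since $|x-y|^2\le3(|x-z|^2+|z-z'|^2+|z'-y|^2)$,
$$
\sum_{z,z'}e^{-2|z-z'|^2}\omega_z(x)\omega_{z'}(y)\le G_1(x,y)\sum_{z,z'}e^{-(|x-z|^2+|y-z'|^2)/2}\le CG_1(x,y).
$$
Integrate this against $(\nabla f)^2$. $\square$

**Lemma A.4.** *Let $0<s\le\frac19$. There are functions $\chi_z\ge0$, depending only on $\mu$ and $s$, with $\sum_z\chi_z=1$ and $\chi_z(x)=0$ for $|x-z|_\infty\ge2$, such that the linear map $Tf=\sum_zF_z\chi_z$ satisfies*
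$$
\mathcal E_s(Tf)\le Cs^3\mathcal E_1(f)\qquad\text{for all }f .
$$

*Proof.* For each $z$, add up the probability measures $\mu|_{Q_u}/M_u$ over those $u$ with $|u-z|_\infty\le3$ and $M_u>0$. Push the sum forward by $x\mapsto|x-z|_\infty$. The resulting measure has mass at most $7^d$. Let $\varphi_z$ be the function that Lemma A.2 gives for it, and put $\psi_z(x)=\varphi_z(|x-z|_\infty)$. We claim that, for all $u,v,z\in\mathbb Z^d$,
$$
\iint_{Q_u\times Q_v}G_s(\nabla\psi_z)^2\le Cs^3e^{-9|u-v|^2}M_uM_v . \tag{6}
$$

Suppose $|u-v|_\infty\le1$. The integral vanishes unless both $u$ and $v$ are within $\ell^\infty$-distance $3$ of $z$. In that case (6) follows from Lemma A.2, because $x\mapsto|x-z|_\infty$ is 1-Lipschitz.

Suppose $|u-v|_\infty\ge2$. On $Q_u\times Q_v$ we then have $|x-y|\ge1$ and $|u-v|^2\le2|x-y|^2+2d$. Since $1/(4s^2)\ge18$,
$$
G_s(x,y)\le e^{-1/(4s^2)}e^{-18|x-y|^2}\le Cs^3e^{-9|u-v|^2},
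$$
and (6) follows again.

Since $\sum_z\psi_z\ge1$, the functions $\chi_z=\psi_z/\sum_{z'}\psi_{z'}$ satisfy $\sum_z|\nabla\chi_z|\le2\sum_z|\nabla\psi_z|$. Let $Z_{uv}$ be the set of the at most $2\cdot5^d$ lattice points within $\ell^\infty$-distance $2$ of $u$ or $v$. Only these indices contribute on $Q_u\times Q_v$, and there
$$
\nabla(Tf)=\sum_{z\in Z_{uv}}(F_z-F_u)\nabla\chi_z .
$$
Hence (6) gives
$$
\mathcal E_s(Tf)\le Cs^3\sum_{u,v}e^{-9|u-v|^2}M_uM_v\sum_{z\in Z_{uv}}(F_z-F_u)^2 .
$$

For $z\in Z_{uv}$, both $|z-u|$ and $|z-v|$ are at most $|u-v|+2\sqrt d$. Consequently
$$
M_u\le CN_u,\qquad M_v\le Ce^{4|u-v|^2}N_z,\qquad 1\le Ce^{4|u-v|^2}e^{-2|z-u|^2}.
$$
Substitute these bounds, sum the remaining factor $e^{-|u-v|^2}$ over $v$, and apply Lemma A.3. $\square$

From now on, $\|f\|^2=\mathcal V_\sigma(f)$ and $H_t=e^{-t(\mathrm{Id}-P_\sigma)}$. The operator $H_t$ preserves constants and does not increase the supremum norm. The walk may make arbitrarily long jumps from light points to heavy ones, so we prove the heat-flow estimate that we need.

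**Lemma A.5.** *There is $C_0=C_0(d)$ with the following property. Let $0\le\theta\le1/\sigma$, let $S\subset\mathbb R^d$ be nonempty, and put $\xi(x)=e^{-\theta\operatorname{dist}(x,S)}$ and $\xi_+=\max\{\xi(x),\xi(y)\}$. For all $g$ and all $t\ge0$,*
$$
\|\xi\,(H_tg-g)\|^2\le t\,e^{C_0\theta^2\sigma^2t}\iint G_\sigma\,\xi_+^2(\nabla g)^2 .
$$

*Proof.* Put $w=H_tg-g$, $W=\xi w$ and $\Theta=|w(x)w(y)|(\nabla\xi)^2$. Then
$$
\frac d{dt}\|W\|^2=-\iint G_\sigma\,(\nabla w+\nabla g)\,\nabla(\xi^2w).
$$
We use two pointwise bounds:
$$
\nabla w\,\nabla(\xi^2w)=(\nabla W)^2-w(x)w(y)(\nabla\xi)^2\ge(\nabla W)^2-\Theta,
\qquad
|\nabla(\xi^2w)|\le\xi_+\big(|\nabla W|+\sqrt\Theta\big).
$$
For the second, assume by symmetry that $|W(y)|\le|W(x)|$. Write $\nabla(\xi W)=\xi(x)\nabla W+W(y)\nabla\xi$ and use $W(y)^2\le|W(x)W(y)|$. Applying $ab\le a^2/4+b^2$ twice, we get
$$
\frac d{dt}\|W\|^2\le\iint G_\sigma\Big(2\Theta+\tfrac12\xi_+^2(\nabla g)^2\Big).
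$$

Since $\log\xi$ is $\theta$-Lipschitz, $\Theta\le|W(x)W(y)|\,\theta^2|x-y|^2e^{\theta|x-y|}$. As $\theta\sigma\le1$, this implies $G_\sigma\Theta\le C\theta^2\sigma^2G_{2\sigma}|W(x)W(y)|$. By Lemma A.1,
$$
\iint G_\sigma\Theta\le C\theta^2\sigma^2\mathcal A_{2\sigma}(|W|)\le C\theta^2\sigma^2\mathcal A_\sigma(|W|)\le C\theta^2\sigma^2\|W\|^2 .
$$
Since $W=0$ at $t=0$, Grönwall's inequality finishes the proof. $\square$

*Proof of the upper bound in (2).* We take $\varepsilon_d\le1/16$. If $\rho\le18$, then $X\le C$, so the right side of (2) is of order $\varepsilon$, and Proposition 1 suffices. Assume therefore that $\rho>18$. Rescale space so that $\rho\sigma=1$, and suppose $\nu_k(1)\le\varepsilon$. In particular, the support has at least $k$ points. Put $b=\sqrt{\nu_k(\sigma)}\in(0,1]$.

**Step 1: a test function.** Take $T$ from Lemma A.4 with $s=2\sigma$. In the span of the first $k$ eigenfunctions of $P_1$, choose $f\ne0$ such that $h=Tf$ is $\mathcal V_\sigma$-orthogonal to the first $k-1$ eigenfunctions of $P_\sigma$. This is possible because it imposes only $k-1$ linear conditions. Normalize $\mathcal V_1(f)=1$. Then $\mathcal E_1(f)\le\varepsilon$ and $\mathcal A_1(f)\ge1-\varepsilon$. Since $b^2\|h\|^2\le\mathcal E_\sigma(h)\le\mathcal E_{2\sigma}(h)$, we also have
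$$
E:=\mathcal E_{2\sigma}(h)\le C\rho^{-3}\varepsilon,\qquad \|H_th\|^2\le e^{-2tb^2}\|h\|^2\le e^{-2tb^2}E/b^2 . \tag{7}
$$

**Step 2: plateaus of the test function.** Let $\ell$ be an odd positive integer. Tile $\mathbb R^d$ by the cubes $S=z_S+[-\ell/2,\ell/2)^d$ with $z_S\in\ell\mathbb Z^d$. Each is a union of cubes $Q_u$. Put
$$
F_S=F_{z_S},\qquad\delta_S=\max_{|z-z_S|_\infty\le4\ell}|F_z-F_S|,\qquad\Gamma_S=(|F_S|-\delta_S)_+ .
$$
The support property of the $\chi_z$ gives
$$
|h(x)-F_S|\le\delta_S\qquad\text{whenever }\operatorname{dist}(x,S)\le\ell . \tag{8}
$$
If $|z-z_S|_\infty\le4\ell$, then $\omega_z\ge e^{-C\ell^2}$ on $S$, and so $N_z\ge e^{-C\ell^2}\mu(S)$. Lemma A.3 therefore yields
$$
\sum_S\Big(\mu(S)^2\delta_S^2+\mu(S)\int_S(f-F_S)^2d\mu\Big)\le e^{C\ell^2}\varepsilon . \tag{9}
$$

Let $a_u=\int_{Q_u}|f|\,d\mu$. Since $G_1\le Ce^{-|u-v|^2/4}$ on $Q_u\times Q_v$, we have $\mathcal A_1(f)\le C\sum_ua_u^2$. For $Q_u\subset S$, the bound $|f|\le\Gamma_S+\delta_S+|f-F_S|$ gives
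$$
a_u^2\le3M_u^2\Gamma_S^2+3M_u^2\delta_S^2+3M_u\int_{Q_u}(f-F_S)^2d\mu .
$$
By Lemma A.1,
$$
\sum_{Q_u\subset S}M_u^2\le C\mathcal A_1(1_S)\le C\rho^d\mathcal A_\sigma(1_S)\le C\rho^d\|1_S\|^2 .
$$
Combining these bounds with (9), we find a constant $C_1=C_1(d)$ such that
$$
1-\varepsilon\le C\rho^d\sum_S\Gamma_S^2\|1_S\|^2+e^{C_1\ell^2}\varepsilon .
$$
Let $\ell$ be the largest odd integer with $C_1\ell^2\le\Lambda/2$. If $\varepsilon_d$ is small enough, then $\ell$ exists and $\ell^2\asymp\Lambda$. The last term is at most $\sqrt\varepsilon\le\frac14$, so
$$
\sum_S\Gamma_S^2\|1_S\|^2\ge c\rho^{-d}. \tag{10}
$$

**Step 3: the heat flow on the plateaus.** Write $h=F_S+h_S+g_S$, where $h_S$ is $h-F_S$ clipped to $[-\delta_S,\delta_S]$. Then $|\nabla g_S|\le|\nabla h|$, and by (8), $g_S$ vanishes within distance $\ell$ of $S$. Because $|H_th_S|\le\delta_S$, we have $\Gamma_S\le|H_th|+|H_tg_S|$ pointwise. Hence, for every $t\ge0$,
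$$
\sum_S\Gamma_S^2\|1_S\|^2\le2\|H_th\|^2+2\sum_S\|1_SH_tg_S\|^2 . \tag{11}
$$

Put $\theta=b\rho$ and $B=\theta\ell$, and note that $\theta\sigma=b\le1$. Suppose first that $B\ge1$, and take $t=B/(2C_0b^2)$. On $S$ we have $\xi=1$ and $g_S=0$, so Lemma A.5 bounds $\|1_SH_tg_S\|^2$.

A pair with $\nabla g_S\ne0$ has an endpoint, say $x$, with $\operatorname{dist}(x,S)>\ell$. For this pair,
$$
G_\sigma\xi_+^2\le G_\sigma e^{2|x-y|/\sigma}e^{-2\theta\operatorname{dist}(x,S)}\le CG_{2\sigma}\,e^{-B}e^{-\operatorname{dist}(x,S)/\ell}.
$$
Moreover, $\sum_Se^{-\operatorname{dist}(x,S)/\ell}\le C$ for every $x$. It follows that
$$
\sum_S\|1_SH_tg_S\|^2\le Ct\,e^{B/2}e^{-B}E\le CBe^{-B/2}E/b^2 .
$$
Together with (7) and (11), this gives
$$
\sum_S\Gamma_S^2\|1_S\|^2\le Ce^{-cB}E/b^2 . \tag{12}
$$
If $B<1$, then (12) follows from (7) and (11) with $t=0$, since $1_Sg_S=0$.

**Step 4: conclusion.** By (7), (10) and (12), $b^2e^{cB}\le C\varepsilon\rho^{d-3}$. Multiplying by $\ell^2\rho^2$ gives
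$$
B^2e^{cB}\le CX .
$$
If $X\le1$, this gives $B\le C\sqrt X$. If $X>1$, it gives $B\le C(1+\log X)$. In both cases $B\le C\log(1+\sqrt X)$. Since $\nu_k(\sigma)=B^2/(\ell\rho)^2$ and $\ell^2\asymp\Lambda$, the upper bound follows. $\square$

### A.5 Proof of Theorem 3: Lower Bound

It suffices to treat $k=2$ with a strict inequality $\nu_2(\rho\sigma)<\varepsilon$. Indeed, add $k-2$ atoms that recede from the configuration and from each other. At both bandwidths, the new $\nu_k$ converges to the old $\nu_2$. We take $\sigma=1$.

**Step 1: the configuration.** Constants $c_2\le1\le C_2$ will be chosen in Step 2, and until then no other constant depends on them. Put
$$
n=\lceil C_2\rho\sqrt\Lambda\rceil,\qquad\gamma=\frac n\rho,\qquad Y=c_2\varepsilon n^2\rho^{d-3},\qquad\delta=\min\{1,Y\},\qquad\theta=\frac{\log^+Y}{8n}.
$$
For $0\le j\le4n$, define
$$
w_j=e^{2\theta(4n-j)},\qquad a_j=\max\{1,j-3n\},\qquad V_j=\{j\}\times\{0,\dots,a_j-1\}^{d-1}\subset\mathbb Z^d .
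$$
Note that $w_j\ge1$ and $\delta w_j\le Y$. The measure $\mu$ is the sum of three parts.

- The *thread* puts mass $\sqrt{\delta w_j}$ on the single point of $V_j$, for $j\le3n$.
- The *horn* puts mass $\sqrt{w_j/|V_j|}$ on each point of $V_j$, for $j>3n$. Let $\mathcal H$ be its support and $M$ its total mass.
- The *anchor* is an additional mass $M$ at the origin.

We have $M\ge\sum_{a=1}^na^{(d-1)/2}\ge cn^{(d+1)/2}$. The mass of the thread is at most $4n\sqrt Y\le4n^{(d+1)/2}\gamma^{(3-d)/2}\le C\gamma M$.

**Step 2: the large bandwidth.** Let $F(x)$ be $x_1/n-1$ clipped to $[0,1]$. Pairs within the thread contribute at most
$$
CnY\sum_{i\in\mathbb Z}(i/n)^2e^{-i^2/2\rho^2}\le CY\rho^3/n
$$
to $\mathcal E_\rho(F)$. If a pair involves the anchor or the horn and has $\nabla F\ne0$, its points are at distance at least $n$. Thus
$$
\mathcal E_\rho(F)\le CY\rho^3/n+C\gamma M^2e^{-\gamma^2/2}.
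$$

The horn has diameter at most $n\sqrt d$, so Lemma A.1 gives $\mathcal V_\rho(1_{\mathcal H})\ge\gamma^{-d}\mathcal A_n(1_{\mathcal H})\ge c\gamma^{-d}M^2$. Also $\mathcal V_\rho(1_{\{0\}})\ge M^2$. As $F=0$ at the origin and $F=1$ on $\mathcal H$, every constant $a$ satisfies
$$
\mathcal V_\rho(F-a)\ge c\gamma^{-d}M^2\ge cn\rho^d .
$$
Therefore
$$
\nu_2(\rho)\le CY\rho^{3-d}/n^2+C\gamma^{d+1}e^{-\gamma^2/2}\le Cc_2\varepsilon+C\varepsilon^{C_2^2/4}.
$$
Fix $c_2$ and $C_2$, depending only on $d$, so that this is at most $\varepsilon/2$. Then $n^2\asymp\Lambda\rho^2$ and $Y\asymp X$.

**Step 3: the small bandwidth.** Let $f(0)=0$. Take $U$ uniform in $[0,1)^{d-1}$, and consider the random path $\pi_j=(j,\lfloor a_jU\rfloor)$. The point $\pi_j$ is uniform on $V_j$, and $|\pi_j-\pi_{j-1}|\le\sqrt d$. Write $f_j=f(\pi_j)$, so that $f_0=0$.

The support lies in $\mathbb Z^d$, where the row sums of $G_1$ are bounded. Hence
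$$
\mathcal A_1(f)\le C\sum_x\mu(x)^2f(x)^2\le C\,\mathbb E\sum_{j=1}^{4n}w_jf_j^2 . \tag{13}
$$
Every $x\in V_j$ satisfies $\mu(x)^2\ge\delta w_j\,\mathbb P(\pi_j=x)$. So for $x\in V_{j-1}$ and $y\in V_j$,
$$
\mu(x)\mu(y)\ge\delta\sqrt{w_{j-1}w_j}\;\mathbb P(\pi_{j-1}=x,\ \pi_j=y).
$$
It follows that
$$
\mathcal E_1(f)\ge e^{-d/2}\delta\;\mathbb E\,\mathcal D,\qquad\mathcal D=\sum_{j=1}^{4n}\sqrt{w_{j-1}w_j}\,(f_j-f_{j-1})^2 . \tag{14}
$$

We bound $\mathcal D$ in two ways. The weights $w_j$ are nonincreasing, so Cauchy–Schwarz gives $w_jf_j^2\le4n\mathcal D$ for each $j$. Next, with $u_j=\sqrt{w_j}f_j$ and $u_0=0$, the triangle inequality in $\ell^2$ gives
$$
\mathcal D=\sum_{j=1}^{4n}\big(e^{\theta/2}u_j-e^{-\theta/2}u_{j-1}\big)^2\ge\big(e^{\theta/2}-e^{-\theta/2}\big)^2\sum_{j=1}^{4n}u_j^2 .
$$
Thus $\mathcal D\ge\max\{(4n)^{-2},\theta^2\}\sum_jw_jf_j^2$. By (13) and (14), every nonzero $f$ with $f(0)=0$ satisfies
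$$
\frac{\mathcal E_1(f)}{\mathcal A_1(f)}\ge c\,\frac{\min\{1,Y\}(1+\log^+Y)^2}{n^2}\ge c\,\frac{\log^2(1+\sqrt Y)}{n^2}.
$$
The last expression is bounded by a constant, because $Y\le n^{d+2}$. The same lower bound therefore holds for $\mathcal E_1(f)/\mathcal V_1(f)$, with a smaller $c$. The condition $f(0)=0$ has codimension one, so the Courant–Fischer theorem gives
$$
\nu_2(1)\ge c\,\frac{\log^2(1+\sqrt Y)}{n^2}\asymp\frac{\log^2(1+\sqrt X)}{\Lambda\rho^2}.
$$
Passing to client updates as in Sect. 3.3 completes the proof of Theorem 3. $\square$

### A.6 Proof of Corollary 2

Since $\log(1+\sqrt X)\le\sqrt X$, Theorem 3 gives $\nu_k(\sigma)\le C\rho^{d-3}\nu_k(\rho\sigma)$ whenever $\nu_k(\rho\sigma)\le\varepsilon_d$. Otherwise the ratio $\nu_k(\sigma)/\nu_k(\rho\sigma)$ is at most $1/\varepsilon_d$. This proves (a) and the upper bound on the ratio in (b). For the matching lower bound, fix $\rho$ and take $\varepsilon$ so small that $X\le1$.

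For $d\ge4$, the right side of (2) equals
$$
\varepsilon^{2/(d-1)}\Lambda^{-(d-3)/(d-1)}\cdot X^{-2/(d-1)}\log^2(1+\sqrt X).
$$
The factor involving $X$ is bounded on $(0,\infty)$ and equals $\log^22$ at $X=1$. The value $X=1$ is attained at some $\rho\ge1$, because $\varepsilon\Lambda\le1$. This completes (b).

By (a) and (b), there is $\varepsilon'_d>0$ such that $\nu_k(\tau)\le\varepsilon_d'$ implies $\nu_k(\sigma)<\frac12$, for all $k$ and all $\sigma\le\tau$. Under the hypothesis of (c), this applies to $k=\hat c(\tau)$. Every eigengap at $\sigma$ with index below $k$ is then smaller than $\frac12$, so none of them is the largest. Hence $\hat c(\sigma)\ge k$. $\square$
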